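# Simultaneous Inference from Local Gradients: How Many Rounds Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed bootstrap of Yu, Chao and Cheng (2020) gives simultaneous confidence intervals for $d$ parameters from $k$ machines holding $n$ observations each. In each round the master broadcasts a point and collects the local gradients, and the number of rounds grows like $\log k/\log(n/d)$. We determine how far any procedure with these messages can reduce that number. Under their assumptions for the linear model, three rounds always suffice, and two do not when $k$ is large. Under their assumptions for generalized linear models, $\log k/\log(n/d)$ rounds are necessary, so their count is optimal up to an additive term that does not depend on $k$.

## 1. Introduction

### 1.1 Background

Yu, Chao and Cheng (2020), henceforth YCC, construct simultaneous confidence intervals in two stages. The center comes from the communication-efficient surrogate likelihood (CSL) iteration of Jordan et al. (2019). The width comes from a multiplier bootstrap, `k-grad` or `n+k-1-grad`, run on the master. Their theorems give a number of rounds $\tau_{\min}$ that guarantees validity. It grows without bound in $k$, at the same rate for linear models and generalized linear models (GLMs). In a sequel on sparse models, they leave open whether such conditions can be improved in the minimax sense (Yu et al., 2022, Remark 9).

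The two stages use the messages differently. CSL needs only the average of the local gradients, while the bootstrap requires the master to keep all $k$ of them. When $k\gg n$, their empirical distribution could say much more about the Hessian than the master's own sample does. We ask whether this information saves rounds.

### 1.2 Our Contributions

We allow the master to choose its queries and process the individual gradients in any way. The answer separates the two models of YCC.

- **Linear model, upper bound.** Three rounds suffice for both bootstraps, under the assumptions of YCC and throughout their range of $(n,k)$.
- **Linear model, lower bound.** Three rounds are also necessary for large $k$. The best error after two rounds is then about $k^{-1/2}$, as if each worker held one observation.
- **GLM, lower bound.** No procedure improves on the CSL contraction factor $\sqrt{d/n}$ per round, for any polynomial number of machines. This holds even if the master may spread $d/5$ queries over the rounds.

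### 1.3 Related Works

Preconditioning by local Hessians is studied by Shamir et al. (2014), Jordan et al. (2019) and Fan et al. (2023). Their round counts grow with $\log k/\log n$. Closest to our upper bound is Yin (2022), who estimates the Hessian from cross-machine moments of local gradients and local M-estimators. In fixed dimension this gives quadratic convergence, and one-step efficiency when $k=o(n^2)$. We also use cross-machine moments, but of gradients only. Our last step uses the outer-product approximation of Berndt et al. (1974).

The round lower bounds of Arjevani and Shamir (2015) restrict the operations of the algorithm, and their instances are not random partitions of a sample. Lee et al. (2017) treat random partitions, again for a restricted family of algorithms. Braverman et al. (2020) and Dereziński et al. (2026) prove lower bounds for unrestricted algorithms that query one matrix. We borrow from that literature the idea of tracking the part of a random matrix that the queries have not seen. The new difficulty here is that each query is answered by $k$ independent matrices with the same mean.

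Our lower bounds also use three classical devices: the integration by parts behind the van Trees inequality (Gill and Levit, 1995), moment matching (Lepski et al., 1999), and extraction of a smooth component from a sum (Bally and Caramellino, 2016).

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $n=d^{\gamma_n}$ and $k=d^{\gamma_k}$ for fixed exponents, $N=nk$, and $d\to\infty$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. We write $X\prec r$ if $P(|X|>d^\varepsilon r)$ is negligible for every $\varepsilon>0$. Constants $c,C>0$ do not depend on $d$.

## 2. Methodology

### 2.1 Gradient Protocols

Machine $j$ holds i.i.d. observations $Z_{ij}=(x_{ij},y_{ij})$, $i\le n$, and machine 1 is the master. Let $\mathcal L_j(\theta)=n^{-1}\sum_i\mathcal L(\theta;Z_{ij})$ and $\mathcal L_N=k^{-1}\sum_j\mathcal L_j$. The target $\theta^*$ minimizes $\mathcal L^*=\mathbb E\mathcal L(\cdot;Z)$, and the oracle estimator $\widehat\theta$ minimizes $\mathcal L_N$.

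In round $t$ of a *gradient protocol*, the master broadcasts one point $\theta_t$ and receives $\nabla\mathcal L_j(\theta_t)$ from every worker. The *transcript* $\mathcal T_t$ consists of a random seed, the master's data and the replies in the first $t$ rounds. The query $\theta_{t+1}$ is any measurable function of $\mathcal T_t$. After $\tau$ rounds the master outputs intervals $\widetilde\theta_l\pm R$, $l\le d$.

We call a protocol *efficient* over a class of distributions if, uniformly over the class, its simultaneous coverage is bounded away from zero and $P(R\le N^{-1/2}\log d)\to1$. This is a weak requirement, since the oracle half-width is $O(\sqrt{\log d/N})$.

### 2.2 Distributed Bootstrap Algorithms

We use the bootstraps of YCC unchanged. Let $\bar\theta$ be the last query and $\bar g=\nabla\mathcal L_N(\bar\theta)$. For `k-grad`, let $b_1,\dots,b_m$ be the $k$ vectors $\sqrt n(\nabla\mathcal L_j(\bar\theta)-\bar g)$. For `n+k-1-grad`, replace the first of them by the $n$ vectors $\nabla\mathcal L(\bar\theta;Z_{i1})-\bar g$. With independent standard normal $\epsilon_i$, set
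$$W=\Big\|\nabla^2\mathcal L_1(\bar\theta)^{-1}m^{-1/2}\sum_{i=1}^m\epsilon_ib_i\Big\|_\infty .$$
The half-width is $N^{-1/2}c_W(\alpha)$, where $c_W(\alpha)$ is the conditional $\alpha$-quantile of $W$.

### 2.3 A Three-Round Estimator

Consider the squared loss. Suppose that $\xi_j$ and $\zeta_j$ are the averages on machine $j$ of two vector functions $\xi,\zeta$ of an observation. For a set $J$ of workers, the master can estimate $\mathbb E[\xi\zeta^\top]$ by
$$M_J(\xi,\zeta)=\frac n{|J|}\sum_{j\in J}(\xi_j-\bar\xi_J)(\zeta_j-\bar\zeta_J)^\top+\bar\xi_J\bar\zeta_J^\top ,$$
where the bars denote averages over $J$.

Two queries that differ by $v$ give local averages of $x(x^\top v)$. The master can therefore estimate the normal equations of least squares *weighted by* $(x^\top v)^2$. In a linear model these equations also have the solution $\theta^*$, which is then located to within about $\sqrt{d/k}$. At that distance the covariance of the gradients is nearly proportional to the Hessian, and one Newton step finishes.

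To keep the weighted equations well conditioned, we take
$$v\in\arg\max_{\|v\|=1}\ \frac1n\sum_{i=1}^n\log\big\{(\log d)^{-2}+(x_{i1}^\top v)^2\big\}.\tag{2.1}$$

**Algorithm 1** (three rounds). Let $\theta_1=\arg\min\mathcal L_1$.

If $k\le nd$, take three CSL steps $\theta_{t+1}=\theta_t-\nabla^2\mathcal L_1(\theta_t)^{-1}\nabla\mathcal L_N(\theta_t)$ and put $\widetilde\theta=\theta_4$. Otherwise, split the workers into halves $J_1,J_2$ and proceed as follows.

1. Query $\theta_1$ and obtain $g_j=\nabla\mathcal L_j(\theta_1)$.
2. Query $\theta_2=\theta_1+v$. Put $u_j=\nabla\mathcal L_j(\theta_2)-g_j$, $\bar u=k^{-1}\sum_ju_j$, and
$$\theta_3=\theta_1-M_{J_1}(u,u)^{-1}M_{J_1}(g,u)\,v .$$
3. Query $\theta_3$ and obtain $g_j'=\nabla\mathcal L_j(\theta_3)$. Put
$$\widehat\Omega=M_{J_2}(g',g'),\qquad\widehat\sigma^2=\frac{v^\top\widehat\Omega v}{v^\top\bar u},\qquad\widetilde\theta=\theta_3-\widehat\sigma^2\widehat\Omega^{-1}\nabla\mathcal L_N(\theta_3).$$

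In both cases, run either bootstrap with $\bar\theta=\theta_3$.

## 3. Theoretical Results

### 3.1 An Overview

The table compares our results with the `n+k-1-grad` theorems of YCC, in the ranges where those theorems apply. Here $\tau_0=1+\lfloor\log_2\frac{\gamma_n-1}{\gamma_n-4}\rfloor$, which equals 1 when $\gamma_n>7$.

| Model | Rounds used by YCC | This paper |
|---|---|---|
| Linear | $1+\big\lfloor\frac{\max\{\gamma_k-1,\ \gamma_n\wedge\gamma_k,\ 1\}+2}{\gamma_n-1}\big\rfloor$ | 3 suffice; 3 are necessary if $\gamma_k>20\gamma_n$ |
| GLM | at most $\tau_0+\big\lceil\frac{\gamma_k}{\gamma_n-1}\big\rceil$ | $\big\lceil\frac{\gamma_k}{\gamma_n-1}\big\rceil$ are necessary |

For example, at $(\gamma_n,\gamma_k)=(1.5,3.5)$ the linear count falls from 10 to 3. At $(8,50)$ the GLM count is 8, and it cannot be reduced.

### 3.2 Linear Model

Let $y=x^\top\theta^*+e$ and $\mathcal L(\theta;Z)=(y-x^\top\theta)^2/2$. Put $\Sigma=\mathbb E[xx^\top]$ and $\Theta=\Sigma^{-1}$. The assumptions are those of YCC.

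- **(A1)** $w^\top x$ is sub-Gaussian with bounded norm, uniformly over unit vectors $w$, and $\lambda_{\min}(\Sigma)\ge c$.
- **(A2)** $e$ is independent of $x$, centered and sub-Gaussian with bounded norm, and its variance $\sigma^2>0$ is constant.

**Theorem 3.1** (three rounds, linear model). *Assume (A1)–(A2) and $\gamma_n>1$. Assume also that $\gamma_n>2$ or $\gamma_k>\gamma_n+1$. Then Algorithm 1 with* `n+k-1-grad` *satisfies*
$$\sup_{\alpha\in(0,1)}\Big|P\big(\sqrt N\|\widetilde\theta-\theta^*\|_\infty\le c_W(\alpha)\big)-\alpha\Big|=o(1).\tag{3.1}$$
*The same holds with $\widehat\theta$ in place of $\widetilde\theta$, and the protocol is efficient. If $\gamma_k>1$, these conclusions also hold for* `k-grad`.

YCC require $\gamma_n>1$ and $\gamma_n\vee\gamma_k>3$, so their whole range is covered. The next theorem shows that three cannot be replaced by two.

**Theorem 3.2** (lower bound, linear model). *Let $\gamma_n,\gamma_k>0$ and $\beta\in(0,1)$. There is $c>0$ such that, for large $d$ and every two-round gradient protocol, some distribution satisfying (A1)–(A2) with absolute constants has*
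$$P\Big(\|\widetilde\theta-\theta^*\|_\infty\ge c\min\{k^{-1/2},n^{-21/2}\}\Big)\ge1-\beta .$$
*In particular, no two-round protocol is efficient when $\gamma_k>20\gamma_n$.*

**Remark 3.3.** The point $\theta_3$ is computed from two rounds, and Lemma B.2 gives $\|\theta_3-\theta^*\|_\infty\prec k^{-1/2}$. Hence, for $\gamma_n>1$ and $\gamma_k\ge21\gamma_n$, the minimax error after two rounds is $k^{-1/2}d^{o(1)}$.

**Remark 3.4.** Theorem 3.2 concerns one point per round, as in YCC. When $k>nd$, the first two queries of Algorithm 1 could be merged by doubling the message length. The GLM lower bound below is unaffected by such batching.

### 3.3 Generalized Linear Model

Let $\mathcal L(\theta;Z)=g(y,x^\top\theta)$, with $g$ three times differentiable in its second argument. YCC make the following assumptions.

- **(B1)** For some constants $b_0,b_1>0$, $|x^\top\theta^*|\le b_0$ almost surely. Uniformly in $y$, $g'$ is bounded on $[-b_1,b_1]$, and $g''$ is bounded and 1-Lipschitz on $[-b_0-b_1,b_0+b_1]$.
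- **(B2)** $\|x\|_\infty=O(1)$.
- **(B3)** The eigenvalues of $\nabla^2\mathcal L^*(\theta^*)$ and $\operatorname{cov}\nabla\mathcal L(\theta^*;Z)$ lie in $[c,C]$.
- **(B4)** The vector $\nabla^2\mathcal L^*(\theta^*)^{-1}\nabla\mathcal L(\theta^*;Z)$ has uniformly sub-exponential coordinates, or its sup-norm has a bounded fourth moment.

These assumptions do not require the conditional mean of $y$ to be correctly specified.

**Theorem 3.5** (lower bound, GLM). *Let $g(a,b)=(a-b)^2/2$. Fix $\gamma_n>2$, $\gamma_k\ge0$, $\tau\ge0$ and $\beta\in(0,1)$. There is $c>0$ such that the following holds for large $d$. Consider any $\tau$-round gradient protocol, which may broadcast several points per round, up to $d/5$ in total. Then some distribution with bounded $y$, satisfying (B1)–(B4) and (A1) with absolute constants, has*
$$P\Big(\|\widetilde\theta-\theta^*\|\ge c\,(d/n)^{(\tau+1)/2}\Big)\ge1-\beta .\tag{3.2}$$
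*In particular, an efficient protocol needs $\tau\ge\gamma_k/(\gamma_n-1)$.*

**Remark 3.6.** For $\gamma_n>4$ and $\gamma_n+\gamma_k>5$, YCC prove validity with
$$\tau_{\min}=\tau_0+\Big\lfloor\frac{\max\{\gamma_k-1,\gamma_n\wedge\gamma_k\}-1}{\gamma_n-1}+\nu_0\Big\rfloor$$
rounds, where $\nu_0\in(0,1]$. The numerator is less than $\gamma_k$, so $\tau_{\min}\le\tau_0+\lceil\gamma_k/(\gamma_n-1)\rceil$. At most $\tau_0$ rounds can therefore be saved, and at most one when $\gamma_n>7$.

**Remark 3.7.** The query budget has the right order, because $d+1$ points in one round determine a quadratic loss up to a constant. In our hard instances, the residual $y-x^\top\theta^*$ is bounded and satisfies $\mathbb E[x(y-x^\top\theta^*)]=0$. Thus Theorem 3.1 fails if independence in (A2) is weakened to orthogonality.

## 4. Discussion

The gradients kept for the bootstrap make the number of rounds constant in the linear model. Under the GLM assumptions, they do not improve the worst-case contraction rate.

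Our lower bounds concern protocols that broadcast queries and return gradients. Other messages can do better: in the linear model, averaging local least-squares estimators takes one round (Dobriban and Sheng, 2021). Theorem 3.5 uses misspecified distributions, and does not settle correctly specified logistic regression. We have not optimized the constant 20 in Theorem 3.2. Finally, (2.1) is a nonconvex problem, although it needs no communication. Only the conclusion of Lemma D.4 is used, so in a model with an intercept one may take $v$ to be the corresponding coordinate vector.

## A. Proofs of Main Results

We use the standard Bernstein, Hanson–Wright and VC inequalities (Vershynin, 2018), and the matrix Bernstein and Chernoff inequalities (Tropp, 2015). Let $f_0$ be the density proportional to $\exp\{-1/(w(2-w))\}$ on $(0,2)$. It has mean 1, and $\int(f_0^{(r)})^2/f_0<\infty$ for every $r$.

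**Proof of Theorem 3.1.** By Lemma B.1, it suffices to show, for some $c>0$, that
$$\sqrt N\|\widetilde\theta-\widehat\theta\|_\infty\prec d^{-c}\quad\text{and}\quad\|\bar\theta-\theta^*\|\prec d^{-1/2-c}.\tag{A.1}$$
If $\gamma_k>\gamma_n+1$, then $\gamma_k>2$, and Lemma B.2 bounds the two quantities by $\sqrt{nd/k}$ and $\sqrt{d/k}$. Otherwise $\gamma_n>2$ and $\gamma_k\le\gamma_n+1<3(\gamma_n-1)$. Lemma B.3 then bounds them by $\sqrt{k(d/n)^3}$ and $\sqrt{d/n}$. In both cases (A.1) holds. ∎

**Proof of Theorem 3.2.**

*A planar model.* Fix a multiple $Q$ of 4 with $Q\ge72+6\gamma_k/\gamma_n$, and give $e$ the density from Lemma D.3. Choose polynomials $h_\nu$ on $\mathbb R^2$, indexed by multi-indices $1\le|\nu|\le2Q$, such that
$$\int_{[-1,1]^2}h_\nu(x)\,x^{\nu'}dx=1\{\nu=\nu'\}\qquad(0\le|\nu'|\le2Q).$$
Let $x\in\mathbb R^2$ have an atom of mass $1/2$ at zero and density $1/8+\sum_\nu\eta_\nu h_\nu$ on $[-1,1]^2$. Let $y=x^\top\theta+e$ and $\Sigma_\eta=\mathbb E[xx^\top]$.

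Give $\vartheta=(\theta,\eta)$ a fixed smooth prior. Its support is compact and so small that $\|\theta\|\le1$ and the above density is at least $1/16$. The score $S(Z)$ of one observation with respect to $\vartheta$ has uniformly bounded moments of each order.

Moving $\eta$ changes the moments of $x$ by the same amounts. We therefore identify an $\eta$-direction with a linear functional on polynomials of degree at most $2Q$ that vanishes on constants. For such a functional $\lambda$ in one variable $s$, and $\omega\in\mathbb R^2$, define the direction $\lambda^\omega(\varphi)=\lambda(s\mapsto\varphi(s\omega))$.

*Embedding.* In dimension $d$, let $\theta^*=(\theta,0)$. With probability $1/2$ the covariate is $(x,0)$. Otherwise it is $(0,x')$, where $x'$ consists of $d-2$ independent signs. Then (A1)–(A2) hold.

Give the master all observations of the second kind. Their law does not involve $\vartheta$, so they act as part of the seed. What remains is a gradient protocol for the planar model with known sample sizes $n_j$. Outside a negligible event, all $n_j$ lie in $[n/3,n]$. Worker $j$ answers linear queries about the sum $U_j$ of its vectors $\xi=(xx^\top,xy)\in\mathbb R^5$. We may assume that the planar queries $\theta_1,\theta_2$ are distinct.

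*A basic inequality.* Let a unit vector $\omega$ and a number $a$ be functions of $\mathcal T_t$, and put $D=\omega^\top\theta-a$. Let $\Phi=(\Phi_\theta,\Phi_\eta)$ be a bounded function of $(\vartheta,\mathcal T_t)$. Assume that $\Phi_\theta$ is $C^1$ in $\theta$, that $\Phi_\eta$ is $C^1$ in $\eta$, and that $\omega^\top\Phi_\theta\ge0$. Let $S_j$ be the total score of machine $j$, and put
$$X_j=\langle\Phi,\mathbb E[S_j\mid\vartheta,\mathcal T_t]\rangle .$$
For fixed data, integrate the field $\arctan(D/r)\Phi$ by parts in $\vartheta$ against the joint density. The derivative of $\arctan(D/r)$ in $D$ is positive, and is at least $1/(2r)$ on $|D|\le r$. The scores of the prior and of the master have expected norm $O(\sqrt n)$. Hence
$$\mathbb E\big[\omega^\top\Phi_\theta\,1\{|D|\le r\}\big]\le Cr\Big(\sup|\operatorname{div}\Phi|+\sqrt n\sup\|\Phi\|+\mathbb E\Big|\sum_{j\ge2}X_j\Big|\Big).\tag{A.2}$$
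We apply this three times. Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$.

*Step 1: the first query.* Put $\delta=\theta-\theta_1$. Take $t=0$, a fixed $\omega$, $a=\omega^\top\theta_1$ and $\Phi=(\omega,0)$. Then $X_j=0$ for $j\ge2$. For $r_0=c_0n^{-1/2}$ with $c_0$ small, (A.2) gives $P(\|\delta\|<2r_0)\le\beta/4$.

*Step 2: the line through the queries.* From now on, $\omega$ is a unit normal to $\theta_2-\theta_1$, and $D_1=\omega^\top\delta$. The first reply is equivalent to the sum of the vectors
$$\zeta=x(y-x^\top\theta_1)/\sqrt{1+\|\delta\|^2}.$$
For $q\le Q$, let $B_q=\mathbb E_Z[\langle(\omega,0),S(Z)\rangle\zeta^{\otimes q}]$, where $\mathbb E_Z$ averages over a fresh observation. This symmetric tensor is bounded, and is affine in $\eta$ with bounded slope. We cancel it by moving $\eta$.

Let $\delta^\perp$ be $\delta$ rotated by a right angle, and put $\omega_i=(\delta+i\delta^\perp)/\|\delta\|$ for $0\le i\le Q$. By the Vandermonde determinant, we can write $-B_q=\sum_ib_{qi}\,\omega_i^{\otimes q}$, where the $b_{qi}$ are bounded linear functions of $B_q$. Note that $\omega_i^\top\delta=\|\delta\|$.

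Let $\lambda_i$ be given by Lemma D.3 for $\kappa=\|\delta\|$ and the vector $(b_{qi})_{q\le Q}$. The direction $\lambda_i^{\omega_i}$ changes $\mathbb E\zeta^{\otimes q}$ at rate $b_{qi}\,\omega_i^{\otimes q}$. Thus
$$\Phi=\chi(\|\delta\|/r_0)\Big(\omega,\sum_i\lambda_i^{\omega_i}\Big)$$
leaves the first $Q$ moments of $\zeta$ stationary. Moreover, $\|\Phi\|+|\operatorname{div}\Phi|\le Cr_0^{-4}$. Lemma C.1 with $t=1$ and $m=0$ gives $\mathbb E|\sum_{j\ge2}X_j|\le1$. For $r_1=c_1n^{-5/2}$ with $c_1$ small, (A.2) yields
$$P(\|\delta\|\ge2r_0,\ |D_1|<2r_1)\le Cr_1\sqrt n\,r_0^{-4}\le\beta/4 .$$

*Step 3: the output.* Write $s=x^\top\omega$ and $u=x^\top\omega^\perp$. The two replies together are equivalent to the sum of the vectors
$$\zeta=\Big(u^2,\ su,\ ue,\ s(e+D_1s)\big/\sqrt{1+D_1^2}\Big).$$
The coordinates $(u^2,su,ue,se,s^2)$ are a uniformly well-conditioned linear transform of $\xi$. So the map $\xi\mapsto\zeta$ has singular values in $[c,C]$.

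Let $\lambda$ be given by Lemma D.3 for $\kappa=D_1$, with $b_1=-(1+D_1^2)^{-1/2}$ and $b_q=0$ for $q\ge2$. Define
$$\Phi=\chi(|D_1|/r_1)\big(\Sigma_\eta^{-1}\omega,\ \lambda^\omega\big).$$
Then $\|\Phi\|+|\operatorname{div}\Phi|\le Cr_1^{-4}=O(n^{10})$.

The direction $\Sigma_\eta^{-1}\omega$ changes the mean of $xe$ at rate $\omega$, where $e$ is the residual at the base point. It thus changes only the last coordinate of $\mathbb E\zeta$, and $\lambda^\omega$ cancels this change. Also, $\lambda^\omega$ kills every polynomial with a factor $u$. By the choice of $b_q$, it therefore changes no moment of $\zeta$ of order $2,\dots,Q$. Lemma C.1 applies with $t=2$ and $m=O(1)$, and gives $\mathbb EX_j^2\le C$.

We next bound the sum of the $X_j$. The field $\Phi$ is a function of $(\vartheta,\mathcal T_1)$. Put $Y_j=\mathbb E[S_j\mid\vartheta,\mathcal T_1]$ and $Y=\sum_{j\ge2}Y_j$. Given $(\vartheta,\mathcal T_1)$, the $X_j$ are independent with means $\langle\Phi,Y_j\rangle$. Hence
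$$\mathbb E\Big(\sum_{j\ge2}X_j-\langle\Phi,Y\rangle\Big)^2\le Ck .$$
Given $(\vartheta,\mathcal T_0)$, the $Y_j$ are independent and centered. Let $\mathcal I$ be the conditional covariance of $Y$. Each possible value $\phi$ of $\Phi$, viewed as a constant field, satisfies the hypotheses of Lemma C.1 with $t=1$ and $m=O(1)$. Indeed, the projection for one reply factors through the projection for both. Therefore $\phi^\top\mathcal I\phi\le Ck$, and
$$\mathbb E\langle\Phi,Y\rangle^2\le Ck\,\mathbb E[Y^\top\mathcal I^+Y]\le Ck\dim\vartheta ,$$
where $\mathcal I^+$ is the pseudoinverse. It follows that $\mathbb E|\sum_{j\ge2}X_j|\le C\sqrt k$.

Apply (A.2) with $t=2$ and $D=\omega^\top(\theta-\widetilde\theta_{1:2})$. Since $\omega^\top\Sigma_\eta^{-1}\omega\ge c$,
$$P(|D_1|\ge2r_1,\ |D|\le r)\le Cr\big(n^{21/2}+\sqrt k\big).$$
Choose $r$ to make this $\beta/4$. The three steps prove the claim on average over the prior, and hence for some $\vartheta$. If $\gamma_k>20\gamma_n$, the lower bound exceeds $N^{-1/2}$ by a power of $d$. ∎

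**Proof of Theorem 3.5.**

*The family.* Put $p=d+1$, and fix $Q\ge2$ such that $Nnp^2(p/\sqrt n)^{Q+1}\to0$. Let $z\in\mathbb R^p$ have independent entries equal to $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Its moments up to order four are Gaussian. For symmetric $\Delta$, put $q_\Delta(z)=(z^\top\Delta z-\operatorname{tr}\Delta)/2$, so that
$$\mathbb E[q_\Delta(z)zz^\top]=\Delta.\tag{A.3}$$
Choose $h\in C_c^\infty(0,2)$ with
$$\int h(w)w^r\,dw=1\{r=1\},\qquad 0\le r\le Q.\tag{A.4}$$
Choose $\psi\in C_c^\infty(\mathbb R)$ equal to the identity near zero, with $\|\psi\|_\infty|h|\le f_0/2$. Given $z$, draw $w$ from the density $f_0+\psi(q_\Delta(z))h$, and set $(x,y)=\sqrt w\,z$.

Give $\Delta$ the prior density proportional to $\exp(-n\|\Delta\|_F^2/2)$. The set
$$\mathcal D=\Big\{\max_{l,l'}|\Delta_{ll'}|\le n^{-1/2}\log d\Big\}$$
has negligible complement. Lemma C.3 verifies the assumptions on $\mathcal D$.

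We give the master the pairs $(w,z)$ of its own sample. For a query $\theta$, we give it the whole vector $G_j(\theta,-1)$, where $G_j=\sum_iw_{ij}z_{ij}z_{ij}^\top$.

Let $V_t\subset\mathbb R^p$ be the span of the vectors queried in the first $t$ rounds. Let $V_{\tau+1}$ be the span of $V_\tau$ and $(\widetilde\theta,-1)$. By adding at most $\tau+1$ vectors, we may assume that these spaces increase strictly. Note that $V_{t+1}$ is a function of $\mathcal T_t$.

*Reduction to one round.* Put $A=I+\Delta$ and $r_t=\operatorname{dist}(\mathbf e_p,AV_t)$, where $\mathbf e_p$ is the last basis vector. Then $r_0=1$.

The matrix $\Gamma=\mathbb E[wzz^\top]$ satisfies $\Gamma(\theta^*,-1)=-\lambda\mathbf e_p$, with $\lambda\ge\lambda_{\min}(\Gamma)$. On $\mathcal D$, we have $\|\Delta\|=o(1)$, and $\Gamma-A$ is negligible by Lemma C.3. Therefore
$$r_{\tau+1}\le\|\mathbf e_p+A(\widetilde\theta,-1)/\lambda\|\le4\|\widetilde\theta-\theta^*\|+\text{negligible}.\tag{A.5}$$

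Fix $t\le\tau$. Let $b$ be the residual of $\mathbf e_p$ after projection on $AV_t$, and let $V'=V_{t+1}\cap V_t^\perp$. Choose a unit vector $v\in V'$ parallel to the projection of $Ab$ on $V'$. If that projection vanishes, choose $v$ as a function of $V'$.

Put $V^-=V_{t+1}\cap v^\perp$. Then $b\perp AV^-$, so $b$ is also the residual of $\mathbf e_p$ on $AV^-$. Thus only one direction of the new batch matters. Define
$$\mathcal U=\operatorname{span}(\mathbf e_p,V_{t+1},\Delta V^-),\qquad Y_t=\Pi_{\mathcal U^\perp}\Delta v .$$
The query budget gives $\dim\mathcal U^\perp\ge d/2+1$ for large $d$.

Let $a$ be the residual of $Av$ on $AV^-$. If $a$ and $b$ are nonzero, then
$$r_{t+1}=r_t\sin\angle(a,b)=r_t\,\frac{\operatorname{dist}\big(Av,\operatorname{span}(\mathbf e_p,AV^-)\big)}{\|a\|}\ge r_t\frac{\|Y_t\|}{\|A\|}.\tag{A.6}$$
The resulting inequality is immediate if $a$ or $b$ vanishes. We will show that
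$$\mathbb E\|Y_t\|^{-1}\le C\sqrt{n/d}.\tag{A.7}$$

*Integration by parts.* For $u\in\mathcal U^\perp$, let $B_u=uv^\top+vu^\top$. Fix the data and the seed. Then $b$, $v$ and $\mathcal U$ are determined by three successive linear observations of $\Delta$, namely $\Delta|_{V_t}$, $\Pi_{V'}\Delta b$ and $\Delta|_{V^-}$. Each $B_u$ lies in their common kernel, because $u\perp\mathcal U$, $b\in\mathcal U$ and $v\perp V^-$.

By Lemma D.1, we may integrate by parts in these directions while holding $v$ and $\mathcal U$ fixed. Let $(u_i)$ be an orthonormal basis of $\mathcal U^\perp$, and let $D_i$ denote differentiation in $\Delta$ along $B_{u_i}$. Let $\ell$ be the log prior density plus the master's log likelihood, and let $\Lambda$ be the workers' likelihood. Put $S=\sum_iu_iD_i\ell$.

For either $\phi=S$ or $\phi=Y_t/(\|Y_t\|^2+\varepsilon^2)^{1/2}$, we obtain
$$\mathbb E\Big[\sum_iu_i^\top D_i\phi+\phi^\top S\Big]=-\mathbb E\langle B_\phi,\nabla\log\Lambda\rangle=o(1),\tag{A.8}$$
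uniformly in $\varepsilon>0$. To justify the last equality, fix $\Delta$. Then $B_\phi$ is a function of $\mathcal T_t$, it vanishes on $V_t$, and $\|B_\phi\|_F\le Cn(p+\|\Delta\|_F)$. On $\mathcal D$ we use Lemma C.2 and the choice of $Q$. The complement contributes a negligible amount, since $\|\nabla\log\Lambda\|_F\le CNp$.

We have $\|B_{u_i}\|_F^2=2$ and $D_iq_\Delta(z)=(u_i^\top z)(v^\top z)$. The log likelihood of one observation has a bounded second derivative in $q_\Delta(z)$, and $\|z\|^2\le3p$. Hence
$$-\sum_iD_i^2\ell\le2np+Cp\Big\|\sum_{l=1}^nz_{l1}z_{l1}^\top\Big\| .$$
The last norm has expectation $O(n)$. So (A.8) with $\phi=S$ gives $\mathbb E\|S\|^2\le Cnp$.

For the second choice of $\phi$, the identity $D_iY_t=u_i$ gives
$$\sum_iu_i^\top D_i\phi\ge\frac{\dim\mathcal U^\perp-1}{(\|Y_t\|^2+\varepsilon^2)^{1/2}} .$$
By (A.8), the expectation of the right side is at most $\mathbb E\|S\|+o(1)\le C\sqrt{np}$. Letting $\varepsilon\downarrow0$ proves (A.7).

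*Conclusion.* By Markov's inequality, with probability at least $1-\beta/2$ we have $\|Y_t\|\ge c\sqrt{d/n}$ for all $t\le\tau$. Together with (A.5) and (A.6), this proves (3.2) for some $\Delta\in\mathcal D$. Finally, $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt d$. Efficiency therefore requires $k(d/n)^\tau=O(\log^2d)$, which gives $\tau\ge\gamma_k/(\gamma_n-1)$. ∎

## B. Lemmas on Bounding Estimation and Bootstrap Errors

In this section (A1)–(A2) hold and $\gamma_n>1$. Write $H_j=n^{-1}\sum_ix_{ij}x_{ij}^\top$ and $s_j=n^{-1}\sum_ix_{ij}e_{ij}$, with averages $H$ and $\bar s$ over the machines. Standard sub-Gaussian bounds give
$$\max_j\|H_j-\Sigma\|+\|\theta_1-\theta^*\|\prec\sqrt{d/n},\qquad\|H-\Sigma\|+\|\bar s\|+\|\widehat\theta-\theta^*\|\prec\sqrt{d/N}.$$

**Lemma B.1.** *If (A.1) holds, then so do the conclusions of Theorem 3.1.*

**Proof of Lemma B.1.** Put $\delta=\bar\theta-\theta^*$. The bootstrap vectors $b_i$ have the form
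$$-x_{i1}e_{i1}+(x_{i1}x_{i1}^\top\delta-H\delta+\bar s)\qquad\text{or}\qquad-\sqrt n\,s_j+\sqrt n\{(H_j-H)\delta+\bar s\}.$$
The average squared norm of the $m$ second terms is $\prec d\|\delta\|^2+d/m$. For the master's terms, this follows from
$$n^{-1}\sum_i\|x_{i1}\|^2(x_{i1}^\top\delta)^2\le\max_i\|x_{i1}\|^2\,\delta^\top H_1\delta .$$
The first terms are independent, with second moment $\sigma^2\Sigma$ and uniformly sub-exponential marginals. Also, $m\ge d^{1+c}$. By Lemma D.5 and Cauchy–Schwarz, the conditional covariance of the Gaussian vector inside $W$ differs from $\sigma^2\Theta$ by $\prec d^{-c}$ in operator norm.

Next, conditioning on the design gives $\sqrt N\|(H^{-1}-\Theta)\bar s\|_\infty\prec\sqrt{d/N}$. Both $\sqrt N(\widehat\theta-\theta^*)$ and $\sqrt N(\widetilde\theta-\theta^*)$ thus differ from $\sqrt N\Theta\bar s$ by $\prec d^{-c}$ in sup-norm.

Let $F$ be the distribution function of $\|N(0,\sigma^2\Theta)\|_\infty$. The coordinate variances lie in $[c,C]$, so three results of Chernozhukov et al. apply.

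- Normalized sums of i.i.d. centered vectors with uniformly sub-exponential coordinates have Gaussian approximation error $O((\log^7(dN)/N)^{1/6})$ over rectangles (2017, Proposition 2.1).
- $F$ is $C\sqrt{\log d}$-Lipschitz (Nazarov's inequality; 2017, Lemma A.1).
- An entrywise covariance error $\varepsilon$ changes $F$ by at most $C\varepsilon^{1/3}(1\vee\log(d/\varepsilon))^{2/3}$ (2013, Lemma 3.1).

Consequently, both sampling distributions are uniformly $o(1)$-close to $F$. The conditional distribution of $W$ is uniformly $o_P(1)$-close to $F$. Hence $\sup_\alpha|F(c_W(\alpha))-\alpha|=o_P(1)$. This proves (3.1) for both estimators, and shows that $c_W(\alpha)=O_P(\sqrt{\log d})$ for each fixed $\alpha$. ∎

**Lemma B.2.** *If $\gamma_k>\gamma_n+1$, then Algorithm 1 satisfies*
$$\|\theta_3-\theta^*\|\prec\sqrt{d/k},\qquad\|\theta_3-\theta^*\|_\infty\prec k^{-1/2},\qquad\|\widetilde\theta-\widehat\theta\|_\infty\prec\sqrt d/k .$$

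**Proof of Lemma B.2.** Put $\delta_t=\theta_t-\theta^*$ and $r=\sqrt{d/k}$. Both $r^2$ and $\sqrt{d/N}$ are at most $k^{-1/2}$.

Condition on the master's data. Outside a negligible event, $\|\delta_1\|\le1$, and $K=\mathbb E[(x^\top v)^2xx^\top]$ satisfies $\|K^{-1}\|\le C\log^2d$ by Lemma D.4. The vectors $u_j$ and $g_j$ are averages of $x(x^\top v)$ and $x(x^\top\delta_1-e)$. Moreover,
$$\mathbb E[x(x^\top\delta_1-e)(x^\top v)^2]=K\delta_1 .$$
Write $\widehat K=M_{J_1}(u,u)$ and $\rho=\widehat K\delta_1-M_{J_1}(g,u)v$. Lemma D.5 gives $\|\widehat K-K\|+\|\rho\|\prec r$, and $a^\top\rho\prec k^{-1/2}$ for each fixed unit vector $a$. The vector $\delta_3=\widehat K^{-1}\rho$ differs from $K^{-1}\rho$ by $\prec r^2$. This proves the first two bounds.

Now condition also on the data in $J_1$. The matrix $\widehat\Omega$ estimates $\sigma^2\Sigma+\mathbb E[(x^\top\delta_3)^2xx^\top]$, whose second term has norm $\prec r^2$. By Lemma D.5,
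$$\|\widehat\Omega-\sigma^2\Sigma\|\prec r,\qquad a^\top(\widehat\Omega-\sigma^2\Sigma)b\prec k^{-1/2}$$
for conditionally fixed unit vectors $a,b$. Since $\bar u=Hv$, we get $\widehat\sigma^2-\sigma^2\prec k^{-1/2}$. The two displayed bounds therefore also hold for $\widehat H-\Sigma$, where $\widehat H=\widehat\Omega/\widehat\sigma^2$. Finally,
$$\widetilde\theta-\widehat\theta=\widehat H^{-1}(\widehat H-H)(\theta_3-\widehat\theta)=\Theta(\widehat H-\Sigma)\delta_3+\rho',\qquad\|\rho'\|\prec rk^{-1/2}+r^3 .$$
Apply the bilinear bound to each row of $\Theta$ and to $\delta_3$. Every coordinate is then $\prec rk^{-1/2}=\sqrt d/k$. ∎

**Lemma B.3.** *Three CSL steps satisfy $\|\theta_3-\theta^*\|\prec\sqrt{d/n}$ and $\|\theta_4-\widehat\theta\|_\infty\prec n^{-1/2}(d/n)^{3/2}$.*

**Proof of Lemma B.3.** We have $\theta_{t+1}-\widehat\theta=(I-H_1^{-1}H)^t(\theta_1-\widehat\theta)$ and $\|I-H_1^{-1}H\|\prec\sqrt{d/n}$. This proves the first bound. Condition on a design for which $\|H_1^{-1}\|$ and $\|H^{-1}\|$ are bounded. Then $\theta_1-\widehat\theta=H_1^{-1}s_1-H^{-1}\bar s$ is a centered sub-Gaussian vector with norm $O(n^{-1/2})$. A union bound over the rows of $(I-H_1^{-1}H)^3$ proves the second bound. ∎

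## C. Lemmas on Bounding the Information in Local Gradients

**Lemma C.1** (linear model). *In the planar model, fix $\vartheta$, $\mathcal T_0$ and $t\in\{1,2\}$. Let $\Pi$ project $\mathbb R^5$ onto the orthogonal complement of the common kernel of the first $t$ queries. Let $\Phi$ be a function of $\mathcal T_t$ with $\|\Phi\|\le n^{11}$, and put*
$$M_r=\mathbb E_Z\big[\langle\Phi,S(Z)\rangle(\Pi\xi)^{\otimes r}\big].$$
*Suppose that, for every transcript, $M_1=0$ and $\|M_r\|\le m$ for $2\le r\le Q$. Then $\mathbb EX_j^2\le Cm^2+k^{-2}$ for all $j\ge2$ and large $d$.*

**Proof of Lemma C.1.** Let $F$ be a bounded function of $\mathcal T_t$. By symmetry,
$$\mathbb E[FX_j]=n_j\,\mathbb E[F\langle\Phi,S(Z_{1j})\rangle].$$
Condition on the other machines, so that $F$, $\Phi$ and $\Pi$ become functions of the replies about $U_j$. Write $U_j=U'+\xi(Z_{1j})$.

The map $(Z_1,Z_2)\mapsto\xi(Z_1)+\xi(Z_2)$ is a submersion at $x_1=(1/2,0)$, $x_2=(0,1/2)$, $y_1=y_2=0$. The density of the observations is bounded below near this point. Uniformly in $\vartheta$, the law of this sum therefore dominates a fixed multiple of a product of five shifted and rescaled copies of $f_0$.

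Group the terms of $U'$ in pairs, and condition on which pairs come from this component. Outside an event of probability $e^{-cn}$, at least $cn$ pairs do. Condition also on the values of all remaining terms. By Lemma D.2 and polarization, $U'$ then has a density $\rho\in C_c^\infty$ with
$$\int\|\nabla^r\rho\|^2/\rho\le Cn^{-r},\qquad r\le Q+1 .$$

The conditional expectation of $F\langle\Phi,S(Z_{1j})\rangle$ is
$$\int F(u)\,\mathbb E_Z\big[\langle\Phi(u),S(Z)\rangle\rho(u-\xi)\big]\,du .$$
Expand $\rho(u-\xi)$ to order $Q$. The constant term vanishes because the score is centered. The remainder is at most $Cn^{11-(Q+1)/2}\|F\|_\infty$.

In the term of order $r$, we may replace $\xi^{\otimes r}$ by $(\Pi\xi)^{\otimes r}$, one factor at a time. Indeed, each difference has one tensor factor in the common kernel. After fixing its other indices, we have a kernel-valued function of the replies paired with the gradient of a derivative of $\rho$. Its integral vanishes by Lemma D.1.

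The term of order one is thus zero. By Cauchy–Schwarz, the terms of orders $2,\dots,Q$ total at most $Cmn^{-1}(\int F^2\rho)^{1/2}$. Since $\xi=0$ with probability $1/2$, we have $\mathbb EF(U')^2\le2\mathbb EF(U_j)^2$. Removing the conditioning gives
$$|\mathbb E[FX_j]|\le Cm(\mathbb EF^2)^{1/2}+Cn^{12-(Q+1)/2}\|F\|_\infty .$$
Take $F=X_j1\{|X_j|\le kn^{24}\}$. The choice of $Q$ yields $\mathbb EF^2\le Cm^2+k^{-2}/2$. Since $\mathbb EX_j^4\le Cn^{46}$, the omitted part of $\mathbb EX_j^2$ is $O(n^{-2}k^{-2})$. ∎

**Lemma C.2** (GLM). *Fix $\Delta\in\mathcal D$. Let $\Phi$ be a symmetric matrix determined by $\mathcal T_t$, with $\Phi V_t=0$ and $\|\Phi\|_F\le1$. Then*
$$|\mathbb E_\Delta\langle\Phi,\nabla\log\Lambda\rangle|\le CNp\,(p/\sqrt n)^{Q+1}.$$

**Proof of Lemma C.2.** We bound the contribution of one observation $(w,z)$ on worker $j$. Condition on the seed, the other machines, and the remaining vectors $z_2,\dots,z_n$ of this worker.

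For symmetric $B$, we have $\mathbb E\langle zz^\top,B\rangle^2\ge2\|B\|_F^2$, and $\|zz^\top\|_F\le3p$. The matrix Chernoff inequality gives
$$\sum_{i\ge2}\langle z_iz_i^\top,B\rangle^2\ge\tfrac n2\|B\|_F^2\quad\text{for all symmetric }B,$$
except with the negligible probability $p^2e^{-cn/p^2}$. On this event, every possible $zz^\top$ equals $\sum_{i\ge2}a_iz_iz_i^\top$ for some $a$ with $\|a\|\le Cp/\sqrt n$.

Let $\rho$ be the conditional density of $\sum_{i\ge2}w_iz_iz_i^\top$. View $\Phi$ as a function of $G_j$, and define $\Psi(B)=\int\Phi(u)\rho(u-B)\,du$. Lemma D.1 gives $\operatorname{div}\Psi(0)=0$. Lemma D.2 bounds the $(Q+1)$-th derivative of $w\mapsto\Psi(wzz^\top)$ by $C(p/\sqrt n)^{Q+1}$.

The contribution of $(w,z)$ is
$$\mathbb E_z\Big[\psi'(q_\Delta(z))\int h(w)\big\langle\Psi(wzz^\top),\tfrac12(zz^\top-I)\big\rangle\,dw\Big].$$
By Lemma C.3, replacing $\psi'$ by 1 has a negligible effect. Taylor's formula and (A.4) reduce the expression to
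$$\mathbb E_z\big\langle D\Psi(0)[zz^\top],\tfrac12(zz^\top-I)\big\rangle+O\big(p(p/\sqrt n)^{Q+1}\big).$$
By (A.3), the first term is the trace of $D\Psi(0)$, which is $\operatorname{div}\Psi(0)=0$. Summing over the observations proves the lemma. ∎

**Lemma C.3.** *Uniformly over $\Delta\in\mathcal D$, the probability $P(|q_\Delta(z)|>\varepsilon)$ is negligible for each fixed $\varepsilon>0$, and so is $\|\Gamma-I-\Delta\|$. Moreover, (A1) and (B1)–(B4) hold.*

**Proof of Lemma C.3.** On $\mathcal D$ we have $\|\Delta\|_F\le p\log d/\sqrt n\le d^{-c}$. The first claim follows from the Hanson–Wright inequality. The second follows from $\Gamma=I+\mathbb E[\psi(q_\Delta(z))zz^\top]$ and (A.3).

In particular, $\|\Sigma-I\|=o(1)$. The vector $\theta^*$ and each row of $\Sigma-I$ have norm $O(\sqrt{d/n}\log d)$. Hence $|z_{1:d}^\top\theta^*|=o(1)$ uniformly in $z$, and
$$\|\Sigma^{-1}x\|_\infty\le\|x\|_\infty+\|(\Sigma-I)\Sigma^{-1}x\|_\infty=O(1).$$
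Since $w\le2$ and the law of $z$ is fixed, (A1), (B1), (B2) and (B4) follow. Finally, $\mathbb E[w^2\mid z]=\int w^2f_0$, and $\mathbb E[(z_p-z_{1:d}^\top\theta^*)^2\mid z_{1:d}]\in[1,2]$. This gives (B3). ∎

## D. Technical Lemmas

**Lemma D.1.** *Apply finitely many linear maps to a point $u$ of a Euclidean space, choosing each map measurably from the earlier values. Let $R(u)$ be the list of values and $K(R)$ the common kernel. Let $\varphi(R,u)\in K(R)$ be measurable and $C^1$ in $u$. If $\varphi$ and its Jacobian in $u$ are integrable along $u\mapsto(R(u),u)$, then*
$$\int(\operatorname{div}_u\varphi)(R(u),u)\,du=0 .$$
*In particular, $\int\langle\Phi(R(u)),\nabla\rho(u)\rangle\,du=0$ for bounded $\Phi(R)\in K(R)$ and $\rho\in C_c^1$.*

**Proof of Lemma D.1.** We use induction on the number of maps. With none, this is the divergence theorem. Otherwise, apply Fubini's theorem along the translates of the first kernel. On each translate the first value is fixed. The field takes values in that kernel, so its divergence equals its divergence within the translate. The induction hypothesis applies there. For the last claim, take $\varphi=\Phi(R)\rho(u)$. ∎

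**Lemma D.2.** *Let $w_i$ be independent, with densities $f_i\in C_c^\infty$ satisfying $\int(f_i^{(l)})^2/f_i\le C$ for $l\le r$. Let vectors $A_i$ span a Euclidean space, and let $\rho$ be the density of $\sum_iw_iA_i$. Then $\rho\in C_c^\infty$, and for $A=\sum_ia_iA_i$,*
$$\Big(\int|\partial_A^r\rho|\Big)^2\le\int(\partial_A^r\rho)^2/\rho\le C'\|a\|^{2r},$$
*where $C'$ depends only on $C$ and $r$.*

**Proof of Lemma D.2.** The density $\rho$ is the image of $f=\prod_if_i\in C_c^\infty$ under a linear surjection, so $\rho\in C_c^\infty$. The ratio $\partial_A^r\rho/\rho$ is a conditional expectation of
$$\frac{\partial_a^rf}{f}=\sum_{|\nu|=r}\frac{r!}{\nu!}\,a^\nu\prod_i\frac{f_i^{(\nu_i)}}{f_i}.$$
Factors with $\nu_i\ge1$ are centered, so terms with different supports are orthogonal. A bounded number of terms share each support. The second moment is thus at most a constant times $\sum_{|\nu|=r}a^{2\nu}\le\|a\|^{2r}$. The first inequality is Cauchy–Schwarz. ∎

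**Lemma D.3.** *Let $Q$ be a multiple of 4. There is a noise density with mean 0 and variance 1, differing from the standard normal density by an arbitrarily small $C_c^\infty$ function, with the following property. For every $\kappa\ne0$ and $b\in\mathbb R^Q$, there is a linear functional $\lambda$ on polynomials in $s$ of degree at most $2Q$ such that $\lambda(1)=0$ and*
$$\lambda\big(s^q\,\mathbb E(e+\kappa s)^q\big)=(1+\kappa^2)^{q/2}b_q\quad(1\le q\le Q),\qquad\|\lambda\|\le C(1\vee|\kappa|^{-4})\|b\| .$$
*The functional is linear in $b$ and measurable in $\kappa$.*

The exponent 4 does not depend on $Q$. This is what allows arbitrarily large $\gamma_k$ in Theorem 3.2.

**Proof of Lemma D.3.** Put $\mu_q=\mathbb Ee^q$ and $\lambda_l=\lambda(s^l)$. Let $c_{ql}=\binom q{l-q}\mu_{2q-l}$ for $q\le l\le2q$, and let $c_{ql}=0$ otherwise. The equations read
$$\sum_lc_{ql}\,\kappa^l\lambda_l=\kappa^q(1+\kappa^2)^{q/2}b_q .\tag{D.1}$$
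Suppose first that $|\kappa|\ge1$. Set the odd-indexed $\lambda_l$ to zero, and divide equation $q$ by $\kappa^{2q}$. The system for $\lambda_2,\dots,\lambda_{2Q}$ is triangular with unit diagonal and bounded coefficients. This settles that case.

For $|\kappa|<1$, use only $\lambda_2,\dots,\lambda_{Q+1}$. We require $\mu_a=0$ for every $a\le Q$ with $a\equiv1\pmod4$, so that $c_{aa}=0$. The square matrix $(c_{ql})$ is then block upper triangular. Its diagonal blocks have rows $a,\dots,a+3$ and columns $a+1,\dots,a+4$.

In the determinant of such a block, the coefficient of $\mu_{a+2}^2$ is
$$\pm(a+3)\Big\{a\binom{a+1}2\mu_{a-1}^2-\binom a3\mu_{a-3}\mu_{a+1}\Big\},$$
where the second term is absent for $a=1$. So each determinant is a nonzero polynomial in the free moments $\mu_q$, $q\ge3$, $q\not\equiv1\pmod4$. Choose these moments close to the Gaussian ones, with all determinants nonzero. Since the monomials are linearly independent on an interval, a small $C_c^\infty$ perturbation of the normal density realizes them.

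The inverse matrix is also block upper triangular. Hence $\kappa^l\lambda_l$ involves only the right sides of (D.1) with $q\ge l-4$. This gives $|\lambda_l|\le C|\kappa|^{-4}\|b\|$. ∎

**Lemma D.4.** *Assume (A1) and $\gamma_n>1$. Outside a negligible event, the vector (2.1) satisfies $\lambda_{\min}(\mathbb E_x[(x^\top v)^2xx^\top])\ge c/\log^2d$.*

**Proof of Lemma D.4.** Put $\varepsilon=1/\log d$, and let $P_n$ be the master's empirical measure. The objective is nondecreasing along rays, so $v$ also maximizes it over the unit ball.

For a unit vector $w$, compare $v$ with $(v\cos\phi+w\sin\phi)/\sqrt2$ and average over $\phi$. Write $a=x^\top v$ and $b=x^\top w$. For some $\phi_0$ depending on $x$,
$$\varepsilon^2+\tfrac12(a\cos\phi+b\sin\phi)^2\ge\tfrac12(\varepsilon^2+a^2+b^2)\cos^2(\phi-\phi_0).$$
The average of $\log\cos^2\phi$ is $-\log4$. Maximality therefore gives
$$P_n\log\{1+b^2/(\varepsilon^2+a^2)\}\le\log8 .$$
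It follows that $P_n(|a|\le\varepsilon,|b|\ge c_0)=o(1)$ uniformly in $w$, for each fixed $c_0>0$. As $v$ and $w$ vary, these sets have VC dimension $O(d)$. Outside a negligible event, the same bound therefore holds under the population law.

By (A1) and the Paley–Zygmund inequality, $P(|b|\ge c_0)\ge c_0$ for small $c_0$. Hence $\mathbb E[a^2b^2]\ge\varepsilon^2c_0^3/2$ for all unit $w$. ∎

**Lemma D.5.** *Let $m$ be at most polynomial in $d$.*

*(i) If $Y_1,\dots,Y_m\in\mathbb R^p$ are independent with uniformly sub-exponential one-dimensional marginals, and $p\le2m$, then*
$$\Big\|m^{-1}\sum_j(Y_jY_j^\top-\mathbb EY_jY_j^\top)\Big\|\prec\sqrt{p/m}.$$

*(ii) If $\xi,\zeta\in\mathbb R^d$ have such marginals and $|J|=m\ge d$, then for fixed unit vectors $a,b$,*
$$\|M_J(\xi,\zeta)-\mathbb E\xi\zeta^\top\|\prec\sqrt{d/m},\qquad a^\top\{M_J(\xi,\zeta)-\mathbb E\xi\zeta^\top\}b\prec m^{-1/2}.$$

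**Proof of Lemma D.5.** For (i), truncate at $\|Y_j\|\le\sqrt p\log^2d$. This changes probabilities and means negligibly. The truncated matrices have norm and variance $O(p\log^4d)$, so the matrix Bernstein inequality applies.

For (ii), the vectors $Y_j=\sqrt n(\xi_j-\mathbb E\xi,\ \zeta_j-\mathbb E\zeta)$ satisfy the hypothesis of (i) by Bernstein's inequality. Their covariance is that of $(\xi,\zeta)$, and their average has norm $\prec\sqrt{d/m}$. Since $\|\mathbb E\xi\|+\|\mathbb E\zeta\|=O(1)$, the first bound follows. The second is the same argument applied to the scalars $a^\top\xi$ and $b^\top\zeta$. ∎
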